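# On the Critical Values of the Distance Function and the Gauss Curvature of the Norm

Claude

*Autonomous unpublished manuscript*

Let $d_C$ be the distance function of a nonempty closed set $C$ in a real normed space $X$. Call $r>0$ a critical value if $0\in\partial d_C(x)$ at some $x$ with $d_C(x)=r$. We ask in which spaces the critical values of every distance function form a null set. In the plane this happens exactly when the norm is smooth, and in dimension four or more it never happens. In dimension three the question turns on the Gauss curvature of the unit sphere. The property fails if the curvature at one point, measured at scale $h$, grows at least like $\log^{4+\varepsilon}(1/h)$. It holds if the norm is strictly convex, the lower Gauss curvature is everywhere finite, and a doubling condition is met where the sphere is not of class $C^{1,1}$. In particular, it holds when the Gauss curvature lies between two positive constants, and a strictly convex semialgebraic norm on $\mathbb R^3$ has the property if and only if its lower Gauss curvature is everywhere finite. We also show that Ferry's theorem on distance spheres fails in $\ell_p^3$ for $1\le p<2$ and for $p=\infty$.

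## 1. INTRODUCTION

Let $C$ be a nonempty closed set in a real normed space $X$, and put
$$d_C(x):=\inf_{y\in C}\|x-y\|,\qquad C_r:=\{x: d_C(x)\le r\}.$$
Burke, Ferris, and Qian [3] asked how much of the convex description of $\partial d_C$ survives for the Clarke subdifferential when $C$ is not convex. At a point $x\notin C$ they relate $\partial d_C(x)$ to the normal cone of $C_r$, where $r=d_C(x)$, assuming that $d_C$ is regular at $x$ and that $x$ has a nearest point. They note that their formulas require $0\notin\partial d_C(x)$, and they suggest that $C_r$ tends to have a better boundary than $C$. For a smooth norm in finite dimensions these two observations are linked: $0\notin\partial d_C(x)$ exactly when $x$ is a Lipschitzian boundary point of $C_r$. In that case $\partial d_C(x)$ generates the normal cone, with no regularity assumption (Proposition 2).

This leads us to ask for which norms the condition can be taken for granted at almost every level. Call $x\notin C$ *critical* if $0\in\partial d_C(x)$, and let $\operatorname{cv}(C)$ be the set of values of $d_C$ at critical points. We say that $X$ has the *Sard property* if $\operatorname{cv}(C)$ is Lebesgue null for every nonempty closed $C\subset X$.

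Ferry [8] proved that almost every nonempty level set of $d_C$ is a manifold in Euclidean $\mathbb R^2$ and $\mathbb R^3$, and that this is false in higher dimensions. Fu [10] established the Sard property for these two spaces. Gariepy and Pepe [11] treated normed planes whose norm has a bounded second derivative on the unit sphere. The closest earlier result is due to Rataj and Zajíček [14, Theorem 4.2]: a space of dimension two or three has the Sard property if its norm is of class $C^{1,1}$ away from the origin. Finer results for the Euclidean plane appear in [15]. The argument in [14] rests on the local semiconcavity of $d_C$, and so on an upper bound for each principal curvature of the unit sphere.

We show that in dimension three the relevant quantity is the product of the principal curvatures. Section 3 proves, for an arbitrary norm, that a slight blow-up of the Gauss curvature at a single point produces an interval of critical values (Theorem 7). It also settles all dimensions other than three (Corollary 8). Section 4 contains the main result, Theorem 13. It states that a strictly convex norm on $\mathbb R^3$ with everywhere finite lower Gauss curvature has the Sard property, under the doubling condition of Definition 10. For strictly convex semialgebraic norms the two theorems give a necessary and sufficient condition (Corollary 16). For general norms on $\mathbb R^3$ the classification remains incomplete, and Section 5 describes what is missing.

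We write $\mathbb B$ and $\mathbb S$ for the unit ball and sphere, $P_C(x)$ for the set of points of $C$ nearest to $x$, and $f^0$, $\partial f$, $N_A$ for Clarke's derivative, subdifferential, and normal cone [7]. If the norm is smooth, $\xi(x)$ is its derivative at $x\ne0$. Lebesgue outer measure in the appropriate dimension is denoted by $|\cdot|$, and $\asymp$ means equality up to positive constant factors.

Suppose $2\le n=\dim X<\infty$. For $v\in\mathbb S$ and $h>0$ put
$$\varphi_v(z):=\|v+z\|+\|v-z\|-2,\qquad E(v,h):=\{z:\varphi_v(z)\le h\}.$$
Thus $E(v,h)$ is the solid metric ellipse with foci $\pm v$. It is a symmetric convex body, and
$$\pm v\in E(v,h)\subset(1+h/2)\mathbb B,\qquad tE(v,h)\subset E(v,th)\quad(0<t\le1).\tag{1}$$
If $Y$ is a linear hyperplane not containing $v$, then
$$|E(v,h)|\asymp|E(v,h)\cap Y|\qquad(0<h\le1).\tag{2}$$
Indeed, $E(v,h)$ contains the double cone over this section with vertices $\pm v$, and by Brunn's theorem no parallel section is larger. Define
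$$\kappa(v,h):=\frac{h^{n-1}}{|E(v,h)|^2},\qquad \kappa(v):=\liminf_{h\downarrow0}\kappa(v,h).$$
We call these the *Gauss curvature at scale $h$* and the *lower Gauss curvature*. Applying (2) to the tangent hyperplane shows that, where $\mathbb S$ is of class $C^2$, $\kappa(v)$ is comparable to the usual Gauss curvature.

## 2. SMOOTH NORMS

Throughout this section $X$ has finite dimension $n\ge2$ and a smooth norm.

**LEMMA 1.** *For $x\notin C$,*
$$\partial d_C(x)=\operatorname{co}\{\xi(x-\bar x):\bar x\in P_C(x)\}.\tag{3}$$
*Moreover, there is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, if $x,y$ are critical, $d_C(x),d_C(y)\ge\rho>0$, and $\delta=\|y-x\|$, then*
$$|d_C(y)-d_C(x)|\le\delta\,\omega(\delta/\rho),\tag{4}$$
$$\langle\xi,y-x\rangle\ge-2\delta\,\omega(\delta/\rho)\qquad\text{for all }\xi\in\partial d_C(x).\tag{5}$$

*Proof.* Near $x$, the function $d_C$ is the minimum of a compact family of $C^1$ functions, so (3) is the usual rule for such minima [7, Section 2.8]. By compactness of $\mathbb S$ there is an $\omega$ with $\|v+z\|\le1+\langle\xi(v),z\rangle+\|z\|\omega(\|z\|)$ for all $v\in\mathbb S$ and $z\in X$. Apply this to $d_C(y)\le\|y-\bar x\|$ and take convex combinations. The result is
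$$d_C(y)\le d_C(x)+\langle\xi,y-x\rangle+\delta\,\omega(\delta/\rho)\qquad\text{for all }\xi\in\partial d_C(x).$$
The choice $\xi=0$ and symmetry give (4), and (5) follows. ∎

Recall that $u$ is *hypertangent* to $A$ at $x$ if $y+tu'\in A$ for all $y\in A$ near $x$, all $u'$ near $u$, and all small $t>0$. If such a $u$ exists, $A$ is called epi-Lipschitzian at $x$. The hypertangents then form the interior of the Clarke tangent cone [7, Theorem 2.4.8].

**PROPOSITION 2.** *Let $r=d_C(x)>0$. Then $x$ is not critical if and only if $x$ is a boundary point of $C_r$ at which $C_r$ is epi-Lipschitzian. In this case*
$$N_{C_r}(x)=\bigcup_{\lambda\ge0}\lambda\,\partial d_C(x).\tag{6}$$

*Proof.* If $x$ is not critical, there are vectors $u$ with $d_C^0(x;u)<0$. Each of them is hypertangent to $C_r$ and satisfies $x-tu\notin C_r$ for small $t>0$.

Conversely, let $x$ be a boundary point and let $u$ be hypertangent. Then $x-tu\notin C_r$ for small $t>0$, since otherwise $x$ would be an interior point. Hence $\langle\xi(x-\bar x),u\rangle\le0$ for every $\bar x\in P_C(x)$. The hypertangents form an open set, so the inequality is strict, and (3) gives $d_C^0(x;u)<0$. Thus $x$ is not critical, and the interior of the tangent cone is $\{u:d_C^0(x;u)<0\}$. Taking polars yields (6). ∎

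*Remark.* The inclusion $\partial d_C(x)\subset N_{C_r}(x)$ is stated without restriction in [3, Theorem 11], but it can fail at critical points. If $C$ is the complement of the open Euclidean unit ball, then $\partial d_C(0)=\mathbb B$, while $C_1=X$.

**LEMMA 3.** *Let $Z$ be the set of critical points at which $\partial d_C$ contains $n-1$ linearly independent functionals. Then $|d_C(Z)|=0$.*

*Proof.* Given $x\in Z$, extend such functionals to a basis $\xi_1,\dots,\xi_n$ of $X^*$. Choose a rational $\varepsilon>0$ with $\max_i|\langle\xi_i,z\rangle|\ge4\varepsilon\|z\|$ for all $z$. From a fixed countable dense subset of $X^*$ choose $\eta_i$ within $\varepsilon$ of $\xi_i$.

By (5), we can split $Z$ into countably many bounded sets $Z'$ with the following properties. On $Z'$ the data $\varepsilon,\eta_1,\dots,\eta_n$ are constant, $d_C$ is bounded away from zero, and
$$|\langle\eta_i,y-x\rangle|\le2\varepsilon\|y-x\|\qquad(x,y\in Z',\ i<n).$$
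Then $|\langle\eta_n,y-x\rangle|\ge3\varepsilon\|y-x\|$ on $Z'$. So $Z'$ is covered by $O(1/\delta)$ subsets of diameter at most $\delta$. By (4), the oscillation of $d_C$ on each of them is $o(\delta)$, uniformly. ∎

## 3. THE CASE OF LARGE CURVATURE

We first dispose of corners.

**PROPOSITION 4.** *If the norm of $X$ is not smooth, there is a closed set $C$ with $\operatorname{cv}(C)\supset[1,2]$.*

*Proof.* Let $\xi\pm\eta$ be distinct norm one functionals that take the value $1$ at some $v\in\mathbb S$. Then $\langle\xi,v\rangle=1$, $\langle\eta,v\rangle=0$, and $|\langle\xi,x\rangle|+|\langle\eta,x\rangle|\le\|x\|$. Take a compact nowhere dense set $F\subset\mathbb R$ of measure $1$, and put
$$g(s):=1+|F\cap(-\infty,s]|,\qquad f(x):=g(\langle\eta,x\rangle)-|\langle\xi,x\rangle|,\qquad C:=\{f\le0\}.$$
The function $f$ is $1$-Lipschitz and decreases at unit rate along $v$ or $-v$. Hence $d_C=f$ off $C$.

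Since $g$ is locally constant on a dense set, each $x\in\ker\xi$ is a limit of points near which $d_C$ is affine with derivative $\xi$. The same is true for $-\xi$. So every point of $\ker\xi$ is critical, and $d_C(\ker\xi)=[1,2]$. ∎

The construction for smooth norms descends from Whitney's example [17], which also lies behind the counterexample in [8]. The convex sets we must work with may be thin, may rotate from scale to scale, and need not be symmetric. We therefore cut each piece in a direction adapted to its shape. Recursive cutting of convex bodies is used for related packing problems in [2].

**LEMMA 5.** *Let $P,S\subset\mathbb R^m$ be convex bodies with $0\in\operatorname{int}S$. Suppose that $\lambda:=(|S\cap(-S)|/|P|)^{1/m}<1/m$. Then $P$ contains convex bodies $P',P''$, each of volume at least $\frac12(1-m\lambda)|P|$, such that $(P'-P'')\cap S=\varnothing$.*

*Proof.* The body $\lambda(P-P)$ is symmetric and has larger volume than $S\cap(-S)$, so it is not contained in $S$. By separation, there is a linear functional $\ell$ of Euclidean norm one such that
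$$\max_S\ell<\lambda W,\qquad W:=\max_P\ell-\min_P\ell.$$
If a section $P\cap\{\ell=c\}$ has area $\alpha$, then $P$ contains two cones over it of total volume $\alpha W/m$. Hence each slab $\{c<\ell<c+\lambda W\}$ meets $P$ in volume at most $m\lambda|P|$. Choose $c$ so that $P':=P\cap\{\ell\ge c+\lambda W\}$ and $P'':=P\cap\{\ell\le c\}$ have equal volumes. ∎

By an *interval of generation $k$* we mean a dyadic interval $[a,b)$ of length $2^{-k-1}$.

**LEMMA 6.** *Let $S_k\subset\mathbb R^m$ be convex bodies with $0$ in their interiors, and suppose that*
$$\sum_k\bigl(2^k|S_k\cap(-S_k)|\bigr)^{1/m}<\infty.$$
*For every large $k_0$ there is a bounded map $\gamma$ from $J:=[1-2^{-k_0-1},1)$ to $\mathbb R^m$ with the following property. If $t$ lies in the left half and $t'$ in the right half of an interval of generation $k$ contained in $J$, then $\gamma(t)-\gamma(t')\notin S_k$.*

*Proof.* Put $a_k:=m(2^{k+1}|S_k\cap(-S_k)|)^{1/m}$, and take $k_0$ with $\sum_{k\ge k_0}a_k\le1/2$. To each interval $I\subset J$ of generation $k$ we attach a convex body $P_I$ with
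$$|P_I|\ge2^{-k}\prod_{k_0\le j<k}(1-a_j)\ge2^{-k-1}.$$
Start with any $P_J$ of volume $2^{-k_0}$. Given $P_I$, apply Lemma 5 with $S=S_k$, noting that $m\lambda\le a_k$. Attach $P'$ to the left half of $I$ and $P''$ to the right half. Finally choose $\gamma(t)\in\bigcap_{I\ni t}P_I$. ∎

**THEOREM 7.** *Let $2\le n=\dim X<\infty$, and suppose that some $v\in\mathbb S$ satisfies*
$$\int_0^1\Bigl(\frac{|E(v,h)|}{h}\Bigr)^{1/(n-1)}\frac{dh}{h}<\infty.\tag{7}$$
*Then $\operatorname{cv}(C)$ contains an interval for some closed set $C$. For $n=3$, condition (7) reads*
$$\int_0^1\kappa(v,h)^{-1/4}\,\frac{dh}h<\infty.$$

*Proof.* By Proposition 4 we may assume that the norm is smooth. Put $\xi:=\xi(v)$, $Y:=\ker\xi$, and
$$\psi(z):=\|v+z\|-1\quad(z\in Y),\qquad S_k:=\{z\in Y:\psi(z)\le2^{-k}\}.\tag{8}$$
The triangle inequality gives
$$\|\tau v+z\|\ge\tau+\psi(z)\qquad(\tau\le1,\ z\in Y).\tag{9}$$
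Since $S_k\cap(-S_k)\subset E(v,2^{1-k})$, relations (2) and (7) allow us to apply Lemma 6. The resulting map $\gamma:J\to Y$ satisfies $\psi(\gamma(t)-\gamma(t'))\ge2(t'-t)$ whenever $t<t'$. Define
$$x_t:=\gamma(t)+tv,\qquad b_t:=\gamma(t)+2tv,\qquad C:=Y\cup\operatorname{cl}\{b_t:t\in J\}.\tag{10}$$

If $t\ge t'$, then $\|b_t-x_{t'}\|\ge\langle\xi,b_t-x_{t'}\rangle=2t-t'\ge t'$. If $t<t'$, then (9) gives
$$\|b_t-x_{t'}\|\ge(2t-t')+2(t'-t)=t'.$$
Also $d_Y(x_{t'})=t'$. Thus $d_C(x_t)=t$ for every $t\in J$, and both $x_t-tv$ and $x_t+tv$ are nearest points. By (3), $x_t$ is critical. ∎

The Sard property is trivial on a line. The remaining dimensions other than three can now be settled.

**COROLLARY 8.** *A normed plane has the Sard property if and only if its norm is smooth. In every normed space of dimension at least four, finite or infinite, there is a closed set $C$ for which $\operatorname{cv}(C)$ contains an interval.*

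*Proof.* The first assertion follows from (3), Lemma 3, and Proposition 4.

Let $\dim X=4$. Choose a Euclidean norm that is at most $\|\cdot\|$ and agrees with it at some $v\in\mathbb S$. Then $E(v,h)$ lies in the corresponding Euclidean ellipsoid, so $|E(v,h)|=O(h^{3/2})$ and (7) holds.

In general, let $Q$ be the quotient map onto a four dimensional quotient of $X$. Then $d_{Q^{-1}(C)}=d_C\circ Q$. Since $Q$ has a continuous linear right inverse, $(d_C\circ Q)^0(x;u)=d_C^0(Qx;Qu)$. Hence $\operatorname{cv}(Q^{-1}(C))=\operatorname{cv}(C)$. ∎

When the sets $S_k$ themselves are small, the construction also destroys the manifold structure of the level sets.

**THEOREM 9.** *Let $2\le n=\dim X<\infty$. Let $\xi$ be a norm one functional that attains the value $1$ on $\mathbb B$ only at $v$. Define $S_k\subset Y:=\ker\xi$ by (8), and suppose that $\sum_k(2^k|S_k|)^{1/(n-1)}<\infty$. Then there are a closed set $C$ and an interval $J$ such that $\{d_C=r\}$ is not a topological manifold for any nondyadic $r\in J$.*

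*Proof.* By the Rogers–Shephard inequality, $|S_k-S_k|\asymp|S_k|$. Apply Lemma 6 to the sets $S_k-S_k$, taking $k_0$ so large that $\|z\|<1/2$ on $S_{k_0}$. Define $C$ by (10). Fix a nondyadic $r\in J$, and put
$$L:=\{d_C=r\},\qquad H_t:=\{z\in Y:\|b_t-z-rv\|<r\},\qquad W:=Y\setminus\bigcup_{t\in J}H_t.$$
Then $W+rv\subset L$. The set $H_t$ is empty for $t\ge r$ and contains $\gamma(t)$ for $t<r$.

For infinitely many $k$, the point $r$ lies in the right half of its interval of generation $k$. The corresponding left halves $I_k$ partition $\{t\in J:t<r\}$. By (9), $H_t\subset\gamma(t)-S_k$ for $t\in I_k$. If $t\in I_k$, $t'\in I_{k'}$, and $k<k'$, a common point of $H_t$ and $H_{t'}$ would give $\gamma(t)-\gamma(t')\in S_k-S_k$, which is impossible. Therefore the bounded set $Y\setminus W$ is the disjoint union of the infinitely many nonempty open sets $G_k:=\bigcup_{t\in I_k}H_t$.

Next let $z+\rho v\in L$ with $z\in Y$ and $0<\rho<1$. We claim that $z\in W$. Since $Y\subset C$, we have $\rho\ge r$. Suppose $z\in H_t$. Then the convex function $\tau\mapsto\|\tau v+\gamma(t)-z\|$ is less than $r$ at $0$ and at $2t-r$. It is therefore less than $r$ at $2t-\rho$, contrary to $z+\rho v\in L$.

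Suppose now that $L$ is a manifold. Then it is a retract of a neighborhood in $X$ [13, Appendix]. Composing this retraction with the projection along $v$, we obtain a retraction onto $W$ of an open set $U\supset W$ in $Y$. The compact set $Y\setminus U$ meets only finitely many of the $G_k$, so some $G_k$ lies in $U$. We thus have a continuous map of $\operatorname{cl}G_k$ into $Y\setminus G_k$ that fixes the boundary of $G_k$. This contradicts Brouwer degree theory. ∎

Theorem 9 applies in every space of finite dimension $n\ge4$, at a point $v$ chosen as in the proof of Corollary 8. It also applies in $\ell_p^3$ for $1\le p<2$, where $|S_k|\asymp2^{-2k/p}$ at a coordinate vector, and in $\ell_\infty^3$ at a vertex. Together with [14], this shows that *Ferry's theorem holds in $\ell_p^3$ exactly when $2\le p<\infty$.*

## 4. THE CASE OF FINITE CURVATURE

Let $X$ be three dimensional, smooth, and strictly convex. By (3) and Lemma 3, we need only consider critical points having two opposite nearest points. Put
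$$\Gamma:=\{(x,v,r):v\in\mathbb S,\ r=d_C(x)>0,\ x\pm rv\in C\}.$$
For $(x,v,r)\in\Gamma$ and any $y$, averaging the distances from $y$ to $x\pm rv$ gives
$$d_C(y)\le r+\frac r2\,\varphi_v\Bigl(\frac{y-x}{r}\Bigr).\tag{11}$$
This controls $d_C$ on a set of volume about $|E(v,h)|$, but only from above. Moreover, neighboring critical points may have very differently shaped sets $E(v,h)$, so no covering theorem is directly available.

We shall therefore move each critical point about halfway toward one of its nearest points. There the shapes can be compared. That directions are better controlled in the interior of distance rays is familiar from optimal transport; see, e.g., [5].

**DEFINITION 10.** A point $v\in\mathbb S$ is *round* if there is a $K$ with $\varphi_v(z)\le K\|z\|^2$ for all $z$. A set $V\subset\mathbb S$ is *balanced*, with constant $K\ge1$, if
$$\varphi_v(2(w-v))\le K(2-\|v+w\|)\qquad(v,w\in V).\tag{12}$$
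The norm satisfies the *doubling condition* if the points that are not round are covered by countably many balanced sets.

Inequality (12) says that a chord lying close to the sphere stays comparably close when it is prolonged. Points near which the norm is of class $C^{1,1}$ are round. Singletons are balanced, and so is the closure of a balanced set. Lemma 14 provides large classes of norms whose entire sphere is balanced.

We begin with a planar lemma. When the sets $S(m,h)$ are discs of radius proportional to $\sqrt h$, it is essentially the planar case of Bates's theorem [1]. The covering argument follows the pattern used for sections of convex functions in [6].

**LEMMA 11.** *Let $M\subset\mathbb R^2$ be compact and let $R:M\to\mathbb R$. Suppose that for $m\in M$ and $0<h\le1$ we are given symmetric convex bodies $S(m,h)$ satisfying the following conditions.*

(a) *$tS(m,h)\subset S(m,th)\subset S(m,h)$ for $0<t\le1$, and $\operatorname{diam}S(m,h)\to0$ as $h\downarrow0$.*

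(b) *If $m+S(m,h)$ meets $m'+S(m',h)$, then $S(m',h)\subset4S(m,h)$ and $|R(m)-R(m')|\le h$.*

(c) *For each $m$, $R(m')-R(m)=o(\|m'-m\|)$ as $m'\to m$ in $M$.*

(d) *For each $m$, $\limsup_{h\downarrow0}|S(m,h)|/h>0$.*

*Then $|R(M)|=0$.*

*Proof.* Call $A=m+S(m,h)$ a *cell* with center $m$ and height $h$ when $h$ is a power of $2$. Write $9A:=m+9S(m,h)$. From any family of cells we can select a countable disjoint subfamily $\{A_i\}$ such that each member meets a selected cell of at least the same height. For this it suffices to make maximal selections in order of decreasing height. If a cell with center $m$ meets $A_i$ and has height at most $h_i$, then (a) and (b) give
$$m\in9A_i,\qquad|R(m)-R(m_i)|\le h_i.\tag{13}$$

Let $M_c$ be the set of centers of cells of arbitrarily small height with $|A|>ch$. By (a) and (d), it suffices to show that $|R(M_c)|=0$ for each $c>0$.

*Step 1: $R$ maps null subsets of $M_c$ to null sets.* Let $Z\subset M_c$ lie in an open set $U$. Select from the cells in $U$ that are centered in $Z$ and satisfy $|A|>ch$. By (13),
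$$|R(Z)|\le2\sum_ih_i\le2|U|/c.$$

*Step 2: For almost every $m\in M$, the cells centered at $m$ satisfy $|A\setminus M|/|A|\to0$ as $h\downarrow0$.* Let $Z$ be the set of points where the upper limit exceeds some $\eta>0$, and let $U\supset M$ be open. Select from the cells in $U$ with $|A\setminus M|>\eta|A|$. By (13),
$$|Z|\le81\sum_i|A_i|\le81|U\setminus M|/\eta.$$
The right side can be made arbitrarily small.

*Step 3: There is an absolute constant $c_0$ such that every cell satisfies*
$$\operatorname{osc}_{M\cap A}R\le c_0\,h\,\bigl(|A\setminus M|/|A|\bigr)^{1/4}.\tag{14}$$
Write $A=m+S$, and let $m',m''\in M\cap A$ with $m''-m'\in tS$, $t>0$. By (b), $S\subset4S(m',h)$. If $t\le1/4$, then $m''-m'\in S(m',4th)$, so $|R(m'')-R(m')|\le4th$. If $t>1/4$, comparison with $R(m)$ gives $|R(m'')-R(m')|\le2h\le8th$. Thus $R$ is $8h$-Lipschitz on $M\cap A$ for the norm whose unit ball is $S$.

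Extend it to a function $\tilde R$ on $A$ with the same Lipschitz constant. By (c), $\nabla\tilde R=0$ at almost every point of $M\cap A$. After a linear change of variables, $S$ lies between the discs of radii $1$ and $2$ about the origin, and then $|\nabla\tilde R|\le8h$. Morrey's inequality with exponent $4$ on the convex set $A$ now yields (14).

*Step 4.* Let $Z$ be the set of points of $M_c$ at which the conclusion of Step 2 holds. Fix a bounded open set $U\supset M$ and $\varepsilon>0$. Consider the cells in $U$ with $|A|>ch$ on which $R$ has oscillation at most $\varepsilon h$. By (14), every point of $Z$ is the center of arbitrarily small such cells. Select $\{A_i\}$ from this family.

If $m\in Z\setminus\bigcup_iA_i$, then for each $N$ one of its cells misses $A_1,\dots,A_N$. Hence $m\in\bigcup_{i>N}9A_i$. Since $\sum_i|A_i|<\infty$, the cells $A_i$ cover almost all of $Z$, and so almost all of $M_c$. By Step 1,
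$$|R(M_c)|\le\varepsilon\sum_ih_i\le\varepsilon|U|/c.$$
Now let $\varepsilon\downarrow0$. ∎

The next lemma supplies hypothesis (b).

**LEMMA 12.** *Let $(x,v,r),(y,w,r')\in\Gamma$, where $r,r'\in[0.9,1.1]$ and $v,w$ belong to a balanced set with constant $K$. Let*
$$m=x-\mu v,\qquad m'=y-\mu'w,\qquad\mu,\mu'\in[0.4,0.6],\qquad\theta=\frac1{20K}.$$
*If $m'-m\in\theta E(v,h)+\theta E(w,h)$, then*
$$2-\|v+w\|\le h,\qquad E(w,h)\subset4E(v,h),\qquad|r-r'|\le h.$$

*Proof.* Write $m'-m=\delta_1+\delta_2$ with $\delta_1\in\theta E(v,h)$ and $\delta_2\in\theta E(w,h)$. Since $x-rv$ and $y-r'w$ lie in $C$,
$$r\le\|\mu v+(r'-\mu')w-\delta_1-\delta_2\|,\qquad r'\le\|(r-\mu)v+\mu'w+\delta_1+\delta_2\|.\tag{15}$$
Put $\sigma=0.1$. For $\alpha,\beta\ge2\sigma$ the triangle inequality gives
$$\|\alpha v+\beta w\pm(\delta_1+\delta_2)\|\le\|\sigma v\pm\delta_1\|+\|\sigma w\pm\delta_2\|+\sigma\|v+w\|+\alpha+\beta-4\sigma.$$
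Apply this to both inequalities in (15) and add. Using (1), we find that
$$2(2-\|v+w\|)\le\varphi_v(\delta_1/\sigma)+\varphi_w(\delta_2/\sigma)\le h/K.$$
This proves the first assertion. By (12), it also gives
$$w-v\in\tfrac12E(v,h).\tag{16}$$

Now let $z\in\frac12E(v,h)$. Then $w-v\pm z\in E(v,h)$, that is,
$$\|w\pm z\|\le2+h-\|2v-w\mp z\|.$$
Adding these inequalities and using $\|2v-w\|\ge1$ gives $\varphi_w(z)\le2h$. By (1), $E(v,h)\subset4E(w,h)$. The hypotheses are symmetric in the two triples, so the second assertion follows.

Finally,
$$y-x=\delta_1+\delta_2+\mu'(w-v)+(\mu'-\mu)v.$$
By the second assertion, (16), and (1), this vector belongs to $(5\theta+0.3+0.2)E(v,h)$, which is contained in $rE(v,h)$. Hence (11) gives $r'-r\le rh/2\le h$. The reverse estimate follows by symmetry. ∎

**THEOREM 13.** *Let $X$ be a three dimensional space whose norm is strictly convex and satisfies the doubling condition. Suppose that $\kappa(v)<\infty$ for every $v\in\mathbb S$. Then the norm is smooth and $X$ has the Sard property. Consequently, for every nonempty closed $C$ and almost every $r>0$, the set $\{d_C=r\}$ is the boundary of $C_r$, and at each of its points $C_r$ is epi-Lipschitzian and (6) holds.*

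*Proof.* By strict convexity, $E(v,h)$ decreases to the segment $[-v,v]$ as $h\downarrow0$. If $v$ had distinct supporting functionals $\xi\pm\eta$, then $E(v,h)$ would also lie in the slab $\{z:|\langle\eta,z\rangle|\le h/2\}$. This would give $|E(v,h)|=o(h)$ and $\kappa(v)=\infty$. So the norm is smooth.

By Lemma 3 we may ignore the critical points at which $\partial d_C$ does not lie on a line through the origin. At any other critical point $x$, formula (3) and strict convexity show that $(x,v,d_C(x))\in\Gamma$ for some $v$.

The sphere is a countable union of closed sets $V$, each of which is either balanced or consists of round points with a common constant $K$. Fix such a $V$ and a triple $(x_0,v_0,r_0)\in\Gamma$ with $v_0\in V$. By separability, it suffices to find a compact neighborhood $\Gamma_0$ of this triple in $\{(x,v,r)\in\Gamma:v\in V\}$ on which the values of $r$ form a null set. After a dilation we may assume that $r_0=1$, and that $r\in[0.9,1.1]$ on $\Gamma_0$. Put $\xi_0:=\xi(v_0)$ and $Y:=\ker\xi_0$.

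*Suppose that $V$ is balanced.* Take $\Gamma_0$ so small that each line $x+\mathbb Rv$ crosses the plane $x_0-\frac12v_0+Y$ at a single point $m=x-\mu v$, with $\mu\in[0.4,0.6]$. These points form a compact set $M$. If two triples give the same $m$, then Lemma 12 applies for every $h$, so they have the same $v$ and the same $r$. We may therefore define
$$R(m):=r,\qquad S(m,h):=\theta\,(E(v,h)\cap Y).$$
We check the hypotheses of Lemma 11. Condition (a) follows from (1) and the fact that $[-v,v]\cap Y=\{0\}$. Condition (b) is Lemma 12. The same lemma gives
$$|R(m')-R(m)|\le\varphi_v\bigl((m'-m)/\theta\bigr),$$
so (c) follows from the smoothness of the norm. Condition (d) follows from (2) and $\kappa(v)<\infty$. Hence $|R(M)|=0$.

*Suppose that the points of $V$ are round.* Since $\xi(v)\in\partial d_C(x)$, inequality (5) lets us take $\Gamma_0$ so small that $|\langle\xi_0,y-x\rangle|\le\frac12\|y-x\|$ for any two of its triples $(x,v,r)$ and $(y,w,r')$. Let $m,m'$ be the projections of $x,y$ onto $Y$ along $v_0$. Then $\|y-x\|\le2\|m'-m\|$, and (11) gives $|r-r'|\le4K\|m'-m\|^2$. Lemma 11 applies with
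$$R(m):=r,\qquad S(m,h):=\{z\in Y:16K\|z\|^2\le h\}.$$

The last assertion of the theorem is Proposition 2. ∎

We now identify norms for which the doubling condition is automatic. For a smooth norm, put $\Psi:=\frac12\|\cdot\|^2$ and
$$D(x,y):=\Psi(y)-\Psi(x)-\langle\Psi'(x),y-x\rangle.$$
For $u,v\in\mathbb S$ and $s,t\ge0$ one has
$$D(u,v)=1-\langle\xi(u),v\rangle,\qquad D(su,tv)=\tfrac12(s-t)^2+st\,D(u,v).\tag{17}$$
The growth argument in the next proof is known from the theory of the engulfing property; compare [9].

**LEMMA 14.** *Suppose that the norm is smooth and that $D(u,v)\le KD(v,u)$ for all $u,v\in\mathbb S$, where $K\ge1$. Then $\mathbb S$ is balanced and the norm is strictly convex. The hypothesis holds in every finite dimensional subspace or quotient of $L_p$, $1<p<\infty$.*

*Proof.* By (17), the inequality extends to all pairs of points of $X$. Given $v,w\in\mathbb S$, put $a:=(v+w)/2$ and $g(t):=D(a,a+t(w-v))$. Then
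$$tg'(t)-g(t)=D(a+t(w-v),a)\le Kg(t).$$
So on each half line, $g(t)/|t|^{K+1}$ is nonincreasing in $|t|$. Since $s-1\le(s^2-1)/2$ for all $s$,
$$\begin{aligned}\varphi_v(2(w-v))&\le g(3/2)+g(-5/2)-2g(-1/2)\\&\le5^{K+1}\bigl(g(1/2)+g(-1/2)\bigr)\\&=5^{K+1}(1-\|a\|^2)\le5^{K+1}(2-\|v+w\|).\end{aligned}$$
This is (12). It shows that a nontrivial segment in $\mathbb S$ could always be prolonged within $\mathbb S$, so there is no such segment.

For unit vectors in $L_p$ we have $D(u,v)=\int\Delta(u,v)$, where
$$\Delta(s,t):=\frac{|t|^p-|s|^p}{p}-|s|^{p-1}\operatorname{sgn}(s)(t-s)\asymp(|s|+|t|)^{p-2}(t-s)^2.$$
The last expression is symmetric in $s$ and $t$. This proves the hypothesis for subspaces. By (17) the hypothesis is self-dual, which gives it for quotients. ∎

Next we consider Gauss curvature in Alexandrov's sense. Fix a Euclidean structure on $X$. The curvature is said to lie between two positive constants if, for Borel sets $A\subset\mathbb S$, the area of the set of outer unit normals at points of $A$ lies between two fixed positive multiples of the area of $A$. Bounds of this type do not imply $C^{1,1}$ regularity of a convex function [16].

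**COROLLARY 15.** *A three dimensional normed space whose unit sphere has Gauss curvature between two positive constants has the Sard property.*

*Proof.* By homogeneity, the Monge–Ampère measure of $\Psi$ lies between two positive multiples of Lebesgue measure on $X$. Its sections are bounded. We use three standard facts about such a function; see [4] and [12, Chapters 3 and 5]. It is of class $C^1$. Its sections $\Sigma(x,h):=\{y:D(x,y)<h\}$ satisfy $|\Sigma(x,h)|\asymp h^{3/2}$. Finally, there is a constant $K_0$ such that $y\in\Sigma(x,h)$ implies $\Sigma(x,h)\subset\Sigma(y,K_0h)$.

The last fact gives $D(y,x)\le K_0D(x,y)$. By Lemma 14, the norm is strictly convex and $\mathbb S$ is balanced, say with constant $K$.

Fix $v\in\mathbb S$ and $h\le1/8$, and put $U:=\{u\in\mathbb S:D(v,u)\le2h\}$. By (17),
$$\Sigma(v,h)\subset\{tu:u\in U,\ |t-1|\le\sqrt{2h}\}.$$
Hence the cone $[0,1]U$ has volume at least $ch$, with $c>0$ independent of $h$. For $u\in U$ we have $2-\|v+u\|\le D(v,u)\le2h$, so $u-v\in E(v,2Kh)$ by (12). This convex set also contains $-v$, and so it contains $[0,1]U-v$. Thus $\kappa(v)<\infty$, and Theorem 13 applies. ∎

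**COROLLARY 16.** *Suppose that $\mathbb R^3$ carries a strictly convex norm with semialgebraic unit ball. Then it has the Sard property if and only if $\kappa(v)<\infty$ for every $v\in\mathbb S$. If the property fails, then $\operatorname{cv}(C)$ contains an interval for some closed $C$.*

*Proof.* Fix $v$. The largest volume of a tetrahedron in $E(v,h)$ is a semialgebraic function of $h$ and is comparable to $|E(v,h)|$. Hence $|E(v,h)|\asymp h^\alpha$ for some $\alpha$. If $\kappa(v)=\infty$, then $\alpha>1$ and Theorem 7 applies.

Suppose that $\kappa$ is finite everywhere. As in Theorem 13, the norm is smooth, and we need only verify the doubling condition. The points of $\mathbb S$ near which the norm is not of class $C^2$ form a semialgebraic set of dimension at most one. Apart from finitely many points, this set is a finite union of regular analytic arcs $v(t)$ along which $\xi=\xi(v(t))$ is analytic.

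The function $1-\langle\xi(v(s)),v(t)\rangle$ is nonnegative and vanishes for $s=t$. Therefore $\langle\xi,v'\rangle=\langle\xi',v\rangle=0$, and
$$a:=\langle\xi',v'\rangle=-\langle\xi,v''\rangle\ge0.$$
Suppose that $a$ vanishes identically on an arc. Nonnegativity then forces $\langle\xi,v'''\rangle=0$, and differentiation gives $\langle\xi',v''\rangle=0$. By strict convexity, $\xi'\ne0$ on a dense set of parameters. There $\xi$ and $\xi'$ are independent, and both annihilate $v'$ and $v''$. So the arc is a segment, which is impossible.

Thus $a>0$ except at countably many points. Near any other point, Taylor's formula and the continuity of $\xi$ give
$$2-\|v(s)+v(t)\|\asymp(t-s)^2,\qquad v(s)\pm2(v(t)-v(s))=v(s\pm2(t-s))+O((t-s)^2).$$
These relations show that a short subarc is balanced. The doubling condition follows. ∎

The next example shows that no Hölder exponent of the derivative below $1$ is either necessary or sufficient for the Sard property.

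**EXAMPLE 17.** For $p,q>1$ give $\mathbb R^3$ the strictly convex norm with unit ball
$$\bigl(|x_1|^{2p}+|x_2|^{2q}\bigr)^{1/2}+x_3^2\le1.$$
Its sphere is of class $C^2$ away from $\pm e_3$. For small $z=(z_1,z_2,0)$ one has $\|e_3+z\|-1\asymp|z_1|^p+|z_2|^q$, and so $|E(\pm e_3,h)|\asymp h^{1/p+1/q}$. By Theorems 7 and 13, the space has the Sard property if and only if
$$\frac1p+\frac1q\le1.$$
Given $0<\alpha<1$, choose $p<1+\alpha$ and $q$ large. This gives a norm that has the Sard property but is not of class $C^{1,\alpha}$. On the other hand, the norm of $\ell^3_{1+\alpha}$ is of class $C^{1,\alpha}$ away from the origin and does not have the property.

## 5. CONCLUDING REMARKS

Two gaps remain in dimension three. First, among strictly convex norms satisfying the doubling condition, our theorems do not decide the case in which $\kappa(v)=\infty$ at some points while the integral (7) diverges at every point. At such points the curvature blows up no faster than a power of $\log(1/h)$ along some sequence of scales.

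Second, we do not know whether the doubling condition can be removed from Theorem 13 when strict convexity is retained. The two hypotheses cannot both be removed. A flat face allows nearest points with opposite normals to lie in directions that are not opposite, and the curvature at individual points does not detect this.

**EXAMPLE 18.** Give $\mathbb R^3$ the smooth norm with unit ball $\{\Phi\le1\}$, where
$$\Phi(x):=\Bigl(\sqrt{x_1^2+x_2^2}-1\Bigr)_+^{3/2}+x_3^2.$$
The sphere is of class $C^2$ except on the rims of its two flat faces. At the rim point $v=(1,0,1)$, the set $E(v,h)$ contains a horizontal rectangle with sides of order $h^{2/3}$ and $h^{1/3}$. By (2) and symmetry, $\kappa$ is finite everywhere.

Let $A\subset[1,2]$ be the Cantor set of numbers $\alpha=1+\sum_{k\ge1}a_k3^{-k}$ with $a_k\in\{0,2\}$. Put $\gamma(\alpha):=L\sum_ka_k3^{-2k/3}$. Since $3^{-2/3}<1/2$, the map $\gamma$ is increasing, and for large $L$
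$$(\gamma(\alpha)-\gamma(\alpha'))^{3/2}\ge3(\alpha-\alpha')\qquad(\alpha>\alpha').$$
Let $C$ be the closed set of all points $(\gamma(\alpha),s,-\alpha)$ and $(s,\gamma(\alpha),\alpha)$ with $\alpha\in A$ and $s\in\mathbb R$.

Every $r\in[1,2]$ has the form $(\alpha_1+\alpha_2)/2$ with $\alpha_1,\alpha_2\in A$. Put
$$x:=\bigl(\gamma(\alpha_1)+r,\ \gamma(\alpha_2)+r,\ (\alpha_2-\alpha_1)/2\bigr).$$
For $c=(\gamma(\alpha),s,-\alpha)$, the vector $(x-c)/r$ has first coordinate $1+(\gamma(\alpha_1)-\gamma(\alpha))/r$ and third coordinate $1-(\alpha_1-\alpha)/r$. Its norm is therefore at least $1$ if $\alpha\ge\alpha_1$. If $\alpha<\alpha_1$, then
$$\Phi\Bigl(\frac{x-c}r\Bigr)\ge1+(\alpha_1-\alpha)\bigl(3r^{-3/2}-2r^{-1}\bigr)\ge1.$$
The second family of lines is treated in the same way. Hence $d_C(x)=r$, with nearest points $x-r(1,0,1)$ and $x-r(0,1,-1)$. The corresponding derivatives of the norm are $\pm(0,0,1)$, so $x$ is critical by (3). Thus $\operatorname{cv}(C)\supset[1,2]$.

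## REFERENCES

1. S. M. BATES, Toward a precise smoothness hypothesis in Sard's theorem, *Proc. Amer. Math. Soc.* **117** (1993), 279–283.
2. M. DE BERG, K. ONAK, AND A. SIDIROPOULOS, Fat polygonal partitions with applications to visualization and embeddings, *J. Comput. Geom.* **4** (2013), 212–239.
3. J. V. BURKE, M. C. FERRIS, AND M. QIAN, On the Clarke subdifferential of the distance function of a closed set, *J. Math. Anal. Appl.* **166** (1992), 199–213.
4. L. A. CAFFARELLI, Some regularity properties of solutions of Monge Ampère equation, *Comm. Pure Appl. Math.* **44** (1991), 965–969.
5. L. A. CAFFARELLI, M. FELDMAN, AND R. J. McCANN, Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs, *J. Amer. Math. Soc.* **15** (2002), 1–26.
6. L. A. CAFFARELLI AND C. E. GUTIÉRREZ, Real analysis related to the Monge–Ampère equation, *Trans. Amer. Math. Soc.* **348** (1996), 1075–1092.
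7. F. H. CLARKE, "Optimization and Nonsmooth Analysis," Wiley, New York, 1983.
8. S. FERRY, When ε-boundaries are manifolds, *Fund. Math.* **90** (1975/76), 199–210.
9. L. FORZANI AND D. MALDONADO, Properties of the solutions to the Monge–Ampère equation, *Nonlinear Anal.* **57** (2004), 815–829.
10. J. H. G. FU, Tubular neighborhoods in Euclidean spaces, *Duke Math. J.* **52** (1985), 1025–1046.
11. R. GARIEPY AND W. D. PEPE, On the level sets of a distance function in a Minkowski space, *Proc. Amer. Math. Soc.* **31** (1972), 255–259.
12. C. E. GUTIÉRREZ, "The Monge–Ampère Equation," Birkhäuser, Boston, 2001.
13. A. HATCHER, "Algebraic Topology," Cambridge Univ. Press, Cambridge, 2002.
14. J. RATAJ AND L. ZAJÍČEK, Critical values and level sets of distance functions in Riemannian, Alexandrov and Minkowski spaces, *Houston J. Math.* **38** (2012), 445–467; arXiv:0911.4020.
15. J. RATAJ AND L. ZAJÍČEK, Smallness of the set of critical values of distance functions in two-dimensional Euclidean and Riemannian spaces, *Mathematika* **66** (2020), 297–324; arXiv:1903.09492.
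16. X.-J. WANG, Some counterexamples to the regularity of Monge–Ampère equations, *Proc. Amer. Math. Soc.* **123** (1995), 841–845.
17. H. WHITNEY, A function not constant on a connected set of critical points, *Duke Math. J.* **1** (1935), 514–517.
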